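# A Short Proof that Data-Initialized Routers Route by Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) models rely on a router to assign inputs to experts. Dikkala et al. (2023) state that, on a mixture of $k$ separated Gaussians, a softmax router whose $O(k\log k)$ rows start at random training examples routes by cluster under gradient descent. We give a short, self-contained proof. The examples used for initialization are still in the training set, and each of them is routed to its own expert. The matrix of routing probabilities therefore contains a near-identity block, and the analysis of training reduces to summing a geometric series. The proof works for every constant separation and covers fresh examples. It also shows that every expert reaches its cluster's target up to an exponentially small error.

## 1 Introduction

An MoE model consists of several experts and a router that decides which experts handle each input. When the inputs form clusters, one hopes that different clusters are sent to different experts. The main theoretical result of Dikkala et al. (2023), their Theorem 2, says that this happens for Gaussian mixtures when the router is initialized at training examples.

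Their proof, in their Appendix E, is an outline. After examining the initialization, it makes three claims about training without deriving them:

- Among the experts that share a cluster, at least one is driven to the cluster's target.
- The router changes little while this happens.
- In a second phase, the router's rows grow but hardly turn.

Completing this outline appears to require understanding how a cluster is divided among its experts, and how that division evolves. We show that neither is needed.

### 1.1 Our Theoretical Results

Call the examples that initialize the router *seeds*. In high dimension, a seed has a much larger inner product with itself than with any other seed, even one from the same cluster. So **every expert has a training example essentially to itself**.

This makes the loss strongly convex in the experts, however the other examples are shared out. The experts' error therefore decays geometrically. The router's gradient is controlled by that error, so the router stays close to where it started.

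The proof thus needs no choice of a winning expert and no division into phases. It consists of one good event and one induction. Its only outside ingredients are the Gaussian and chi-square tail bounds. It takes somewhat more space than the outline because it carries out every estimate.

### 1.2 Prior work

The model and the theorem are due to Dikkala et al. (2023), and we know of no other proof. We keep their coupon-collector step. Covering the clusters with $O(k\log k)$ sampled points goes back to Dasgupta and Schulman (2007).

Summing a geometrically decaying error to keep weights near initialization is a standard technique (Du et al., 2019; Oymak and Soltanolkotabi, 2019). Our induction is closest to that of Nguyen (2021), who tracks only the last hidden layer. Those works obtain good conditioning from overparameterization. Here there are far fewer experts than examples, and the conditioning comes from the seeds. Placing hidden units at data points is itself an old idea from radial basis function networks (Broomhead and Lowe, 1988).

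Other MoE training guarantees concern different models. Chen et al. (2022) study convolutional experts, and Kawata et al. (2025) analyze a four-phase algorithm for single-index targets. Candocia et al. (2026) treat linear experts with a data-initialized Gaussian gate, trained on the population likelihood. Their separation requirement grows with the number of experts, and their proof uses a log-Sobolev inequality.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $g\sim\mathcal N(0,I_d)$, a unit vector $\nu$, $s>0$ and $0<\varepsilon<1$, we use the standard bounds (Wainwright, 2019, Chapter 2)

$$\Pr\big[|\langle \nu,g\rangle|>s\big]\le 2e^{-s^2/2},\qquad \Pr\big[\,|\|g\|^2-d|>\varepsilon d\,\big]\le 2e^{-\varepsilon^2d/8}.$$

**Data:** Draw $x_0,x_1,\dots,x_n$ independently from the uniform mixture of the Gaussians $\mathcal N(\mu_a,\sigma_a^2I_d)$, $a\in[k]$. Example $x_i$ comes from cluster $a_i$ and has target vector $v_{a_i}$. The training set is $x_1,\dots,x_n$, and $x_0$ is a fresh test example.

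**MoE architecture:** There are $m$ experts $u_j$ and $m$ router vectors $w_j$, which form the rows of matrices $U$ and $W$. The routing probabilities, output and loss are

$$p_{ij}=\frac{e^{\langle w_j,x_i\rangle}}{\sum_{l=1}^m e^{\langle w_l,x_i\rangle}},\qquad f(x_i)=\sum_{j=1}^m p_{ij}u_j,\qquad L=\frac1{2n}\sum_{i=1}^n\|f(x_i)-v_{a_i}\|^2 .$$

**Training:** The router starts at $m$ distinct random training examples. By symmetry we may take $w_j=x_j$ for $j\in[m]$. Expert $j$ is called a *specialist* for cluster $a_j$. Step $t$ makes the simultaneous updates

$$U\leftarrow U-\lambda\nabla_UL,\qquad W\leftarrow W-\eta_t\nabla_WL .$$

The targets and initial experts are arbitrary vectors of norm at most $1$. This is only a normalization: a bound $B$ reduces to it on replacing $\eta_t$ by $B^2\eta_t$.

**Centers:** We use only that, for constants $\alpha,\gamma>0$ and all $a\ne b$,

$$\|\mu_a\|\le\alpha\sqrt d,\qquad \gamma\le\sigma_a^2\le\alpha^2,\qquad \langle\mu_a,\mu_a-\mu_b\rangle\ge\gamma d. \tag{1}$$

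Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\alpha$ and $\gamma$.

Condition (1) covers the setting of Dikkala et al. (2023, Appendix E). There the centers are random with norm at most $\alpha\sqrt d$. They are also $c$-separated, meaning $\|\mu_a-\mu_b\|\ge c\max(\sigma_a,\sigma_b)\sqrt d$. Let $\sigma=\min_a\sigma_a$. Since

$$2\langle\mu_a,\mu_a-\mu_b\rangle=\|\mu_a-\mu_b\|^2+\|\mu_a\|^2-\|\mu_b\|^2,$$

condition (1) holds with $\gamma=\sigma^2\min(1,c^2/4)$ whenever the squared norms differ by at most $c^2\sigma^2d/2$.

Dikkala et al. do not specify the law of the centers, but the usual choices all have this property. On a sphere it always holds. For the uniform law on the ball it fails with probability at most $ke^{-\Omega(d)}$, because $\Pr[\|\mu_a\|^2<(1-\varepsilon)\alpha^2d]=(1-\varepsilon)^{d/2}$. Hoeffding's inequality gives the same conclusion for i.i.d. bounded coordinates.

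## 3 Theoretical Results

### 3.1 Router Follows the Latent Clusters of a Mixture of $k$ Gaussians

**Theorem 1.** *(Informal) Take $n=\Theta(dk\log k)$ samples from a $c$-separated mixture as above, for any constant $c>0$, and use $m=\Theta(k\log k)$ experts. Initialize the router at random training examples and train with a small router learning rate. With high probability, every example is routed to the specialists of its own cluster throughout training, and every expert approaches its cluster's target.*

Appendix A gives the formal statement and the proof. With $m=\lceil Ck\log k\rceil$, the failure probability is at most $k^{1-C}+e^{-\Omega(d)}$. The dimension need only exceed a large constant times $\log k$, whereas the original argument assumes $d\ge k$.

The mixture weights enter only in the coupon-collector step. For weights at least $\pi_{\min}$, the same proof works with $m=\Theta(\pi_{\min}^{-1}\log k)$ and $m\le n\le e^{\kappa d}$, where $\kappa$ is the constant of Appendix A. Dikkala et al. anticipated such an extension.

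Their theorem has no running-time bound, but their outline mentions that one specialist per cluster becomes accurate in logarithmically many steps. Appendix B proves a bound of this kind. Theorem 1 does not depend on it.

**Remark 1.** Some assumption on the centers beyond separation is necessary. Take $k=2$, unit variances and $\mu_2=2\mu_1$. For any $W$, the top expert of $x$ depends only on the projection of $x$ to the row space of $W$, and is unchanged when $x$ is halved. A halved sample from cluster 2 has law $\mathcal N(\mu_1,I_d/4)$, and its projected density is at most $2^m$ times that of cluster 1. So any set of experts that receives half of cluster 2 also receives at least a $2^{-m-1}$ fraction of cluster 1, however large $d$ is.

## 4 Conclusion

Initializing the router at training examples has two effects. It separates the clusters, and it gives each expert an example of its own. The second effect makes training easy to analyze.

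### 4.1 Open Questions

Does routing by cluster persist for all time under a constant router learning rate? Is there a comparably short proof when the initialization is independent of the data?

## Limitations

The original theorem is informal, and Section 2 fixes our reading of it: square loss, variances of constant order, distinct seeds, and centers satisfying (1).

The original specifies no training horizon. Our guarantee covers any prescribed number of steps if the router rate is small enough. It covers $e^{\Omega(d)}$ steps at a constant inverse-polynomial rate, and all time under a suitable summable schedule. It does not describe the limit $t\to\infty$ at a constant rate. In particular, we neither use nor prove the outline's closing claim that the router's norms keep growing.

As in the original argument, the routing is already correct at initialization. The theorem therefore shows no advantage over a frozen data-initialized router.

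## A Proof of Theorem 1

**Theorem 1.** *(Formal) Assume (1). There is $\kappa=\kappa(\alpha,\gamma)>0$ such that the following holds for $2\le m\le n\le e^{\kappa d}$. Let $T\le\infty$, and suppose*

$$0<\lambda\le1,\qquad 0\le\eta_t\le\frac{\kappa\lambda}{mn},\qquad \sum_{t<T}\eta_t\le e^{\gamma d/4}.$$

*With probability at least $1-ke^{-m/k}-e^{-\Omega(d)}$, at every step $t\le T$ and for all $0\le i\le n$ and $j\in[m]$:*

*(a) The top expert of $x_i$ is a specialist for its cluster, and $p_{ij}\le e^{-\gamma d/2}$ whenever $a_j\ne a_i$.*

*(b) Both $\|u_j-v_{a_j}\|$ and $\|f(x_i)-v_{a_i}\|$ are at most $2\sqrt m\,e^{-\lambda t/(4n)}+e^{-\gamma d/4}$.*

*Proof.* Put $R=2\alpha\sqrt d$ and $\zeta=2me^{-\gamma d/2}$. Since $n\le e^{\kappa d}$ and $d\ge(\log2)/\kappa$, a small enough $\kappa$ ensures

$$64\kappa+80n^3e^{-\gamma d/4}\le\frac{\gamma}{32\alpha^2}. \tag{2}$$

As $\gamma\le\alpha^2$, this also gives $5n\zeta\le e^{-\gamma d/4}\le1$.

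**The good event.** Every cluster has a seed, except with probability at most $ke^{-m/k}$. Given the clusters $a_0,\dots,a_n$, the mean of $\langle x_i,x_j\rangle$ is

$$s_{ij}=\langle\mu_{a_i},\mu_{a_j}\rangle+\mathbf 1\{i=j\}\,\sigma_{a_i}^2d .$$

We have $4\langle x_i,x_j\rangle=\|x_i+x_j\|^2-\|x_i-x_j\|^2$. Each vector $x_i\pm x_j$ has the form $\nu+\tau g$, with $g$ standard Gaussian, $\|\nu\|\le R$ and $0\le\tau\le2\alpha$. Its squared norm differs from its mean by $2\tau\langle\nu,g\rangle+\tau^2(\|g\|^2-d)$. For small $\kappa$, the two tail bounds and a union bound therefore give

$$|\langle x_i,x_j\rangle-s_{ij}|\le\gamma d/8\qquad\text{for all }0\le i,j\le n, \tag{3}$$

except with probability $e^{-\Omega(d)}$. In particular $\|x_i\|\le R$. The rest of the proof is deterministic.

**Routers near the initialization.** Call $W$ *near* if $\|w_j-x_j\|\le\gamma d/(8R)$ for all $j$. Each logit $\langle w_j,x_i\rangle$ is then within $\gamma d/4$ of $s_{ij}$. So for $j,l\in[m]$,

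$$s_{ij}\ge s_{il}+\gamma d\quad\Longrightarrow\quad p_{il}\le e^{-\gamma d/2}p_{ij}.$$

By (1), this applies in two cases.

- If $a_l\ne a_i$, take $j$ to be any specialist for $a_i$. Thus (a) holds for every near $W$.
- If $i\in[m]$ and $l\ne i$, take $j=i$. Thus each seed is routed to its own expert.

Let $P=(p_{ij})_{i\in[n],j\in[m]}$. By the second case, its top $m\times m$ block is within $\sqrt m\,\zeta\le\frac12$ of the identity in Frobenius norm. Its rows are probability vectors, so $\|P\|_F^2\le n$. Hence

$$\tfrac14I\preceq P^\top P\preceq nI. \tag{4}$$

**One step from a near router.** Let $D$ have rows $u_j-v_{a_j}$, and let $\Delta_t$ be the value of $\|D\|_F$ at step $t$. Let $Z$ have rows $z_i=\sum_jp_{ij}(v_{a_j}-v_{a_i})$ for $i\in[n]$, and define $z_0$ in the same way. By (a), $\|z_i\|\le\zeta$, so

$$\|f(x_i)-v_{a_i}\|=\Big\|\sum_jp_{ij}(u_j-v_{a_j})+z_i\Big\|\le\Delta_t+\zeta. \tag{5}$$

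The expert update is $D\leftarrow(I-\frac\lambda nP^\top P)D-\frac\lambda nP^\top Z$. By (4),

$$\Delta_{t+1}\le\Big(1-\frac\lambda{4n}\Big)\Delta_t+\lambda\zeta. \tag{6}$$

The experts, and hence the outputs $f(x_i)$, have norm at most $1+\Delta_t$. By (5),

$$\|\nabla_{w_j}L\|=\Big\|\frac1n\sum_{i=1}^np_{ij}\big\langle f(x_i)-v_{a_i},\,u_j-f(x_i)\big\rangle x_i\Big\|\le2R(1+\Delta_t)(\Delta_t+\zeta). \tag{7}$$

**Induction.** The router is near at step $0$. Suppose it is near at steps $0,\dots,t$, where $t<T$. Since $\Delta_0\le2\sqrt m$, iterating (6) gives

$$\Delta_s\le2\sqrt m\Big(1-\frac\lambda{4n}\Big)^s+4n\zeta\qquad(s\le t+1). \tag{8}$$

In particular $1+\Delta_s\le4\sqrt m$. Summing (7), at step $t+1$ we have

$$\begin{aligned}\|w_j-x_j\|&\le8R\sqrt m\sum_{s\le t}\eta_s\Big[2\sqrt m\Big(1-\frac\lambda{4n}\Big)^s+5n\zeta\Big]\\&\le R\big(64\kappa+80m^{3/2}ne^{-\gamma d/4}\big)\le\frac{R\gamma}{32\alpha^2}=\frac{\gamma d}{8R},\end{aligned}$$

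by the conditions on $\eta_s$ and by (2). So the router is near at every step up to $T$. This proves (a), and (b) follows from (5) and (8). ∎

**Remark 2.** If one wants only (a), for a prescribed finite $T$, the following replaces everything from (4) onward. It also covers minibatch and population gradients. Write $p$ for an input's routing vector, $y$ for its target, and $\mathbb E$ for the average used in the gradient. The update $U\leftarrow(I-\lambda\mathbb E[pp^\top])U+\lambda\mathbb E[py^\top]$ increases $\|U\|_F$ by at most $1$. Since $\mathbb E\|x\|\le R$, the gradient formula in (7) gives $\|\nabla_{w_j}L\|\le4R(\sqrt m+T)^2$. The router therefore stays near whenever $\eta_t\le\gamma/\big(128\alpha^2T(\sqrt m+T)^2\big)$.

## B One Specialist per Cluster Converges in Logarithmically Many Steps

Let $m=\lceil Ck\log k\rceil$ with $C>1$, let $n=\Theta(dk\log k)$, and let $d\ge k\ge2$ with $d$ large. Hidden constants may now also depend on the constants in $m$ and $n$.

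**Proposition 2.** *Take $\lambda=k/3$ and $\eta_t$ as in Theorem 1. With probability at least $1-2ke^{-m/k}-e^{-\Omega(\sqrt d)}$, the conclusions of Theorem 1 hold. Moreover, at each step $1\le t\le\min(T,d^{1/10})$, every cluster $a$ has a specialist $j$ with*

$$\|u_j-v_a\|\le2e^{-\Omega(t/\log k)}+O(d^{-1/10}),$$

*and $L=O\big((\log k)/t+d^{-1/5}\big)$.*

Thus $O(\log k)$ steps reach any fixed accuracy, and both errors are $o(1)$ once $t/\log k\to\infty$.

*Proof.* Work on the good event of Appendix A. By Chernoff bounds, each cluster has between $n/(2k)$ and $2n/k$ training examples and at most $3m/k$ seeds, except with probability $ke^{-m/k}+e^{-\Omega(d)}$. For a near router, $P$ then has row sums $1$ and column sums at most $3n/k$. So $\lambda\|P\|^2\le n$. This was the only use of $\lambda\le1$ in the proof of Theorem 1, so its conclusions hold.

Put $\theta=d^{-1/5}$. Call a training example $x_i$ *ambiguous* if it is a seed, or if $|\langle x_j-x_l,x_i\rangle|\le d^{1/4}$ for two distinct seeds $x_j,x_l$ of its cluster. Condition only on the clusters and the seeds. By (3) restricted to the seeds, we may assume they are at least $\sqrt{\gamma d}$ apart. For a non-seed $x_i$, each such inner product is Gaussian with standard deviation at least $\gamma\sqrt d$. The non-seeds are therefore ambiguous independently, each with probability $O(d^{-1/4}\log^2k)=O(\theta)$. By Hoeffding's inequality, every cluster has $O(\theta n/k)$ ambiguous examples, except with probability $e^{-\Omega(\sqrt d)}$.

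Let $H$ be the $n\times m$ zero-one matrix that records each example's initial top expert. Then $H^\top H=\operatorname{diag}(n_j)$, where $n_j$ counts the examples sent to expert $j$. By (7) and (8), one step changes a logit by $O(R^2m\eta_t)=O(dk/n)=O(1)$. So for $d^{1/10}$ steps, each unambiguous row of $P$ stays within $2me^{-\Omega(d^{1/4})}=O(\theta)$ of its row in $H$, in $\ell_1$ norm.

Together with (a), this shows that every row of $P^\top P-H^\top H$ has $\ell_1$ norm $O(\theta n/k)$. The rows of $\frac\lambda nP^\top Z$ have norm at most $\zeta\le\theta$. Writing $\varepsilon_j(t)$ for $\|u_j-v_{a_j}\|$ at step $t$, the expert update gives

$$\varepsilon_j(t+1)\le\Big(1-\frac{\lambda n_j}n\Big)\varepsilon_j(t)+O(\theta)\Big(1+\max_l\varepsilon_l(t)\Big).$$

Since $t\theta\le1$, the maximum stays $O(1)$. Therefore

$$\varepsilon_j(t)\le2e^{-\lambda n_jt/n}+O(t\theta).$$

By pigeonhole, every cluster has a specialist with $n_j\ge n/(6m)$. This proves the first bound.

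For the loss, an unambiguous example with top expert $j$ has error at most $\varepsilon_j(t)+O(\theta)$. The remaining $O(\theta)$ fraction of the examples have error $O(1)$. Using $ze^{-2z}\le1$,

$$L=O\Big(\sum_j\frac{n_j}ne^{-2\lambda n_jt/n}+t^2\theta^2+\theta\Big)=O\Big(\frac m{\lambda t}+d^{-1/5}\Big),$$

and $m/\lambda=O(\log k)$. ∎
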